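# Sharp limits of inference from row, column and cell variances under two-way clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** With two-way clustering, standard tests on a mean use only the row means, the column means and the total sum of squares. We study all tests of this kind that lose no local power in additive normal random-effects models. Size is measured asymptotically and uniformly over $L_2$-compact classes of dissociated, separately exchangeable arrays. We first obtain a dichotomy. Under any restriction on the variance shares, either the test using the largest of the row, column and two-way standard errors is valid for all growth rates of the numbers of clusters, or, for some growth rates, none of these tests is valid. Without restriction, all of them overreject at every nominal level. As the critical value $c$ grows, their smallest possible size is $\exp\{-c+2\sqrt c+O(\log c)\}$. This rate is attained by adding the heteroskedasticity-robust standard error to the maximum. Without that addition, the size is equivalent to $8/(\pi e^2c^2)$. We also derive, for small nominal levels, the sharp cost in length of uniformly valid symmetric confidence intervals built from these statistics.

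**Keywords:** two-way clustering, uniform inference, lower bounds.

**JEL Codes:** C12, C14.

## 1 Introduction

When data are clustered by rows and by columns, inference on a mean usually rests on three variance estimators. One clusters by row, one clusters by column, and one treats the cells as independent. Cameron, Gelbach and Miller (2011) add the first two and subtract the third. The resulting test can fail when row and column shocks interact, because the sample mean need not be asymptotically normal (Menzel, 2021).

Davezies, D'Haultfœuille and Guyonvarch (2025, DDG hereafter) study a remedy also proposed by MacKinnon, Nielsen and Webb (2024): use the largest of the row, column and two-way standard errors. They prove that this "max test" is pointwise valid and costs no power in Gaussian regimes. Their uniform result needs a restriction. Either one main effect vanishes, or the interaction variance is at most a constant times the sum of the main-effect variances. In an example violating this restriction, their simulations give a size of about 11% at the nominal 5% level. They ask whether valid inference is possible under weaker restrictions.

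We answer this question for all tests that depend on the data through the row means, the column means and the total sum of squares, and that lose no local power in additive normal models. We call such tests margin-based and efficient. They may combine the three variance estimators in any way, involve pretests or tuning sequences, and be randomized.

Our first result is that the max test is valid wherever any such test can be. We give a necessary and sufficient condition on a set of variance shares for an efficient margin-based test to be uniformly valid for all growth rates of the numbers of clusters. When the condition holds, the max test itself is valid. The condition allows one to replace the linear bound of DDG by an arbitrary modulus, and allows nothing more.

We then remove all restrictions on the variance shares. Every efficient margin-based test now overrejects, at every level. Our lower bound on its size evaluates to about 7% at the 5% level and 3% at the 1% level. For large critical values $c$, the best possible size is $\exp\{-c+2\sqrt c+O(\log c)\}$, and one more standard error in the maximum achieves this rate. The size of the original max test decays only like $c^{-2}$, with a constant that we compute.

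Finally, one may keep validity and give up efficiency. Let $z$ be the usual normal critical value. We show that a uniformly valid, symmetric, margin-based interval must be longer than the usual interval in some additive normal model. As the nominal level tends to zero, the smallest possible worst-case ratio of lengths is $z/2+\sqrt2+o(1)$.

**Related literature.** Menzel (2021, Proposition 4.1) shows that the distribution of the sample mean cannot be estimated uniformly consistently. Hounyo and Lin (2026) locate this failure in a single regime. They also show that quantile-based intervals cannot guarantee coverage in that regime if the underlying distribution estimator is uniformly consistent in all the others. These results do not apply to tests that, like the max test, may be conservative in non-Gaussian regimes. Ours do.

Hounyo and Lin (2026) further propose a conservative bootstrap that is valid in all regimes and exact in Gaussian ones, under stronger moment conditions. It uses the singular values of the residual matrix, so it is not margin-based. Our results show that validity and efficiency cannot be combined without some information of this sort.

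Hounyo, Lin, Song and Wang (2026) bound from below the length of intervals with uniformly *exact* coverage over classes defined by fourth moments. We only require coverage to be at least nominal, and we work on compact classes, but we restrict the statistics used. Chiang and Sasaki (2023) and Le Minh (2026) give conditions for Gaussian approximation along drifting sequences. Our condition concerns size control and covers non-Gaussian limits.

Our upper bounds rely on the weak convergence lemma of DDG, and our examples extend theirs. The limit problem is related to inference on a product of normal means; see Drton and Xiao (2016) and van Garderen and van Giersbergen (2020) for the case of a zero product.

**Organization of the paper.** Section 2 presents the framework and the family of distributions behind our lower bounds. Section 3 states the main results and Section 4 concludes. All proofs are in the appendix.

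## 2 Framework

### 2.1 Set-up and inference methods

We observe real random variables $(Y_{ij})_{i\le C_1,\,j\le C_2}$ with common mean $\theta_0$. Without loss of generality, the null hypothesis is $\theta_0=0$. Let $N:=C_1C_2$, and let $\overline Y_{i\cdot}$, $\overline Y_{\cdot j}$ and $\overline Y$ be the row, column and overall means. The three variance estimators are
$$
\widehat V_1:=\frac1{C_1^2}\sum_i(\overline Y_{i\cdot}-\overline Y)^2,\quad
\widehat V_2:=\frac1{C_2^2}\sum_j(\overline Y_{\cdot j}-\overline Y)^2,\quad
\widehat V_{12}:=\frac1{N^2}\sum_{i,j}(Y_{ij}-\overline Y)^2 .
$$
With $\widehat V_u:=\widehat V_1+\widehat V_2-\widehat V_{12}$, define
$$
\mathrm{se}:=\max(\widehat V_1,\widehat V_2,\widehat V_u)^{1/2},\qquad
\mathrm{se}^+:=\max(\widehat V_1,\widehat V_2,\widehat V_u,\widehat V_{12})^{1/2}.
$$
For $c>0$, the max test is $\phi^{\max}_c:=1\{|\overline Y|>c\,\mathrm{se}\}$, and we let $\phi^+_c:=1\{|\overline Y|>c\,\mathrm{se}^+\}$. We write $\Phi$ for the standard normal distribution function and $z:=\Phi^{-1}(1-\alpha/2)$.

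**Definition 1.** A statistic is *margin-based* if it is a measurable function of $(\overline Y_{i\cdot})_{i\le C_1}$, $(\overline Y_{\cdot j})_{j\le C_2}$ and $\widehat V_{12}$. The function may depend on $(C_1,C_2)$.

Tests take values in $[0,1]$, so randomization is allowed. The usual test, $\phi_c^{\max}$ and $\phi_c^+$ are margin-based. So are their versions with degrees-of-freedom or jackknife corrections.

### 2.2 Assumptions

We use the sampling model of DDG, written in its Aldous–Hoover–Kallenberg form.

**Assumption 1.** $Y_{ij}=\theta_0+\tau(U_{i0},U_{0j},U_{ij})$, where the $U$'s are i.i.d. uniform on $[0,1]$ and $\tau\in L_2([0,1]^3)$ is centered and nonzero. The function $\tau$ may depend on $(C_1,C_2)$.

**Assumption 2.** $C_1$ and $C_2$ are indexed by $n$ and increase to infinity with $n$.

We call a sequence $(C_1,C_2)$ satisfying Assumption 2 a *design*.

Write $\tau=f_1+f_2+f_3+f_4$, where
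$$
f_1:=E[\tau\mid U_{i0}],\qquad f_2:=E[\tau\mid U_{0j}],\qquad f_3:=E[\tau\mid U_{i0},U_{0j}]-f_1-f_2 .
$$
The four terms are the row effect, the column effect, the interaction and the cell noise. They are orthogonal. With $\Omega_k:=E[f_k^2]$,
$$
N\,V(\overline Y)=C_2\Omega_1+C_1\Omega_2+\Omega_3+\Omega_4\ \ge\ V(Y_{11}). \tag{1}
$$
The vector of *variance shares* $\omega:=(\Omega_1,\dots,\Omega_4)/V(Y_{11})$ belongs to the unit simplex $\Delta$ of $\mathbb R^4$. For $k=1,2$, let $\tau_k:=f_k/\Omega_k^{1/2}$, with $\tau_k:=0$ if $\Omega_k=0$.

Take $S\subseteq\Delta$, $m>0$ and a compact set $H\subset L_2([0,1]^3)$. Let $\mathcal P_{m,H}(S)$ be the set of distributions satisfying Assumption 1 with $\theta_0=0$, $V(Y_{11})\ge m$, $\{\tau,\tau_1,\tau_2\}\subset H$ and $\omega\in S$. For a given design and a sequence of tests $\phi=(\phi_n)$, define
$$
\mathrm{Size}_S(\phi):=\sup_{m,H}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal P_{m,H}(S)}E_P[\phi_n],\qquad \mathrm{Size}(\phi):=\mathrm{Size}_\Delta(\phi).
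$$
Theorem 2 of DDG gives $\mathrm{Size}_S(\phi_z^{\max})\le\alpha$ for the sets
$$
S=\{\omega\in\Delta:\ \omega_1\omega_2=0\ \text{ or }\ \omega_3\le K(\omega_1+\omega_2)\},\qquad K<\infty. \tag{2}
$$

We now formalize the absence of a power loss. Let $\mathcal K:=\{v\in\mathbb R^3:\min(v_1,v_2)>v_3>0\}$. For $v\in\mathcal K$, consider the additive normal model
$$
Y_{ij}=\theta_0+\Big(\frac{v_1-v_3}{C_2}\Big)^{1/2}A_i+\Big(\frac{v_2-v_3}{C_1}\Big)^{1/2}B_j+v_3^{1/2}\varepsilon_{ij}. \tag{3}
$$
Here and below, $A_i,A_i',B_j,B_j',\varepsilon_{ij}$ are independent standard normal variables. Let $G_{n,v}$ be the distribution (3) with $\theta_0=0$. These sequences have no interaction and belong to the class on which DDG prove their test to be uniformly exact.

**Definition 2.** A sequence of tests $\phi$ is *$c$-efficient* if, in model (3) and for every $v\in\mathcal K$:

1. $\limsup_n E[\phi_n]\le2\Phi(-c)$ when $\theta_0=0$;
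2. $\liminf_n E[\phi_n]\ge\Phi(1-c)+\Phi(-1-c)$ when $\theta_0=\pm V(\overline Y)^{1/2}$.

Thus $\phi$ must match the infeasible test $1\{|\overline Y|>cV(\overline Y)^{1/2}\}$ under the null and at two local alternatives. In (3), $N(\widehat V_1,\widehat V_2,\widehat V_{12})$ converges in probability to $v$, and $NV(\overline Y)=v_1+v_2-v_3$. The usual test, $\phi_c^{\max}$ and $\phi_c^+$ are therefore $c$-efficient.

Our lower bounds use only the following consequence of efficiency.

**Lemma 1.** *If $\phi$ is $c$-efficient, then*
$$
E_{G_{n,v}}\big[(1-\phi_n)\,1\{|\overline Y|>cV(\overline Y)^{1/2}\}\big]\to0\quad\text{for every }v\in\mathcal K. \tag{4}
$$

### 2.3 A useful family of distributions

Let $\lambda=(s,b,\rho,\sigma)\in[0,\infty)^4$ with $\rho>0$. Consider
$$
Y_{ij}=h_{1n}\frac{sA_i+bA_i'}{C_2^{1/2}}+h_{2n}\frac{sB_j+bB_j'}{C_1^{1/2}}+\rho_nA_iB_j+\sigma_n\varepsilon_{ij}, \tag{5}
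$$
where $(h_{1n},h_{2n},\rho_n,\sigma_n)\to(1,1,\rho,\sigma)$. The example of DDG corresponds to $b=\sigma=0$. Under (5), the vector $(N^{1/2}\overline Y,N\widehat V_1,N\widehat V_2,N\widehat V_{12})$ converges in distribution to $(L,V_1,V_2,V_{12})$, with
$$
\begin{aligned}
L&=s(Z_1+Z_2)+\rho Z_1Z_2+\eta Z_3, & V_1&=\sigma^2+b^2+(s+\rho Z_2)^2,\\
V_{12}&=\sigma^2+\rho^2, & V_2&=\sigma^2+b^2+(s+\rho Z_1)^2 .
\end{aligned} \tag{6}
$$
Here $\eta:=(2b^2+\sigma^2)^{1/2}$ and $Z_1,Z_2,Z_3$ are i.i.d. standard normal. Put $V_u:=V_1+V_2-V_{12}$ and
$$
p_c(\lambda):=P\big(\min(V_1,V_2)>V_{12},\ \ L^2>c^2V_u\big).
$$

**Lemma 2.** *Fix a design and a sequence (5) with $b>0$. Let the data be $(\kappa Y_{ij})$, where $\kappa$ is uniform on $[1,2]$ and independent of $(Y_{ij})$. If $\phi$ is margin-based and satisfies (4), then $\liminf_nE[\phi_n]\ge p_c(\lambda)$.*

The idea is as follows. When $\min(V_1,V_2)>V_{12}$, the margins could have come from the additive model with $v=(V_1,V_2,V_{12})$. An efficient test must then reject whenever the usual test does. The random scale $\kappa$ and the condition $b>0$ prevent the test from recognizing (5) through exact algebraic relations between the statistics.

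When $b=\rho$, the inequality $\min(V_1,V_2)>V_{12}$ holds almost surely. The next lemma shows that the usual test then overrejects for large $s$, whatever the critical value.

**Lemma 3.** *Fix $c>0$, $\rho>0$ and $\sigma\ge0$. As $s\to\infty$,*
$$
p_c(s,\rho,\rho,\sigma)=2\Phi(-c)+\frac{\rho^2\,c\,\Phi'(c)\,(c^4+2c^2+3)}{8s^2}+o(s^{-2}).
$$

## 3 Main results

Assumptions 1 and 2 are maintained throughout.

### 3.1 When uniform validity is possible

Consider the following condition on $S\subseteq\Delta$.

**Condition C.** Every sequence $(\omega^k)$ in $S$ such that $\omega^k_1\omega^k_2>0$ for all $k$ and $\omega_1^k+\omega_2^k\to0$ satisfies $\omega_3^k\to0$.

**Theorem 1.** *Let $\alpha\in(0,1)$ and $S\subseteq\Delta$.*

1. *If $S$ satisfies Condition C, then $\mathrm{Size}_S(\phi^{\max}_z)\le\alpha$ for every design.*
2. *If it does not, there exist a design and $\delta>0$ such that every $z$-efficient margin-based test $\phi$ satisfies $\mathrm{Size}_S(\phi)\ge\alpha+\delta$.*

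Condition C amounts to replacing $K(\omega_1+\omega_2)$ in (2) by any function of $\omega_1+\omega_2$ that tends to zero at the origin. The first point is a modest extension of DDG's theorem and follows from their argument.

The second point is the substantive one. It shows that the failure noticed by DDG is not due to their particular way of combining standard errors. If some efficient margin-based test is valid on $S$ for all designs at one level, then the max test is valid on $S$ for all designs at all levels. When Condition C fails along a sequence with $\omega_1^k=\omega_2^k$, the design can be chosen with $C_1=C_2$.

**Efficiency under strong clustering only.** The second point still holds if, for some $r>1$, efficiency is required only when $\min(v_1,v_2)>rv_3$. The proof of Lemma 2 applies unchanged to this smaller cone, with the event $\min(V_1,V_2)>rV_{12}$ in the definition of $p_c$. This alters the probability in Lemma 3 by $o(s^{-2})$. We do use drifting sequences in (3), however, and make no claim about tests required to be efficient only at fixed distributions.

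### 3.2 The smallest possible size

From now on $S=\Delta$. For a given design, let
$$
\beta(c):=\inf\{\mathrm{Size}(\phi):\ \phi\text{ is margin-based and $c$-efficient}\}.
$$

**Theorem 2.** *The following holds for every design.*

1. *For all $c>0$, $\beta(c)>2\Phi(-c)$ and*
$$
\beta(c)\ \ge\ \sup_{k>0}P\Big((k+Z_1)^2<\frac{k^2-1-c^2}{2}+\sqrt2\,Z_2\Big). \tag{7}
$$
2. *For all $c>5$,*
$$
\frac{e^{-(\sqrt{c+6}-1)^2}}{2\pi c^2}\ \le\ \beta(c)\ \le\ \mathrm{Size}(\phi_c^+)\ \le\ 2\Phi\big(\sqrt2-\sqrt{2c-8}\big). \tag{8}
$$

*In particular, $\beta(c)$ and $\mathrm{Size}(\phi_c^+)$ both equal $\exp\{-c+2\sqrt c+O(\log c)\}$ as $c\to\infty$.*

The probability in (7) is a one-dimensional integral. Numerically, it is about $0.071$ for $(c,k)=(1.96,3)$ and about $0.031$ for $(c,k)=(2.576,3.5)$. By (8), the distortion worsens at smaller levels: $\beta(z)$ tends to zero more slowly than any power of $\alpha$.

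The lower bound in (8) comes from (6) with $b=\sigma=0$, $\rho=1$ and $s^2$ close to $c$. Suppose that $s+Z_1$ and $s+Z_2$ both fall just above one, an event of probability roughly $e^{-(s-1)^2}$. The three variance estimators are then nearly equal, as with i.i.d. data, yet the sample mean is about $s^2$ standard errors away from zero. The upper bound uses the Gaussian isoperimetric inequality to show that no interaction, of any rank, does much worse.

### 3.3 Confidence intervals

Consider intervals $[\overline Y\pm\ell_n]$, where $\ell_n\in[0,\infty]$ is margin-based. We call such an interval *valid* if the test $1\{|\overline Y|>\ell_n\}$ has $\mathrm{Size}$ at most $\alpha$. Its *inflation factor* is the infimum of all $r>0$ such that
$$
G_{n,v}\big(\ell_n>r\,z\,V(\overline Y)^{1/2}\big)\to0\quad\text{for every }v\in\mathcal K .
$$
The usual interval has inflation factor one. Let $R(\alpha)$ be the infimum of the inflation factors of valid intervals.

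**Theorem 3.** *For every design, $R(\alpha)>1$ for all $\alpha\in(0,1)$. Moreover, as $\alpha\to0$,*
$$
R(\alpha)=\frac z2+\sqrt2+O\Big(\frac{\log z}{z}\Big).
$$
*The interval with $\ell_n=(z^2/2+\sqrt2\,z+5)\,\mathrm{se}^+$ is valid for every $\alpha$ and attains this expansion.*

In the worst additive model, the half-length must therefore be about $\log(1/\alpha)$ standard deviations, instead of $\{2\log(1/\alpha)\}^{1/2}$. The explicit interval serves to prove sharpness. Its constant 5 is not optimized, and we do not recommend it at conventional levels.

### 3.4 The worst case for the max test

Theorem 1 shows that the max test is valid as widely as possible. Outside that domain, it is far from optimal for large critical values.

**Theorem 4.** *For every design,*
$$
\lim_{c\to\infty}c^2\,\mathrm{Size}(\phi_c^{\max})=\frac{8}{\pi e^2}.
$$

Hence the smallest uniformly valid critical value is equivalent to $\{8/(\pi e^2\alpha)\}^{1/2}\approx0.587\,\alpha^{-1/2}$ for $\phi^{\max}$, against $\log(1/\alpha)$ for $\phi^+$. The polynomial tail arises because $V_1$ and $V_2$ can both be near zero while $L$ is not. Including $\widehat V_{12}$ in the maximum removes this possibility.

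The constant is attained in the example of DDG,
$$
Y_{ij}=\frac{A_i+B_j}{n^{1/2}}+\zeta A_iB_j,\qquad C_1=C_2=n,
$$
at $\zeta=2^{-1/2}\approx0.71$. Their example is thus least favorable, to first order in $c$, among all distributions in our classes. For comparison, their simulations at $c=1.96$ put the peak near $\zeta=0.65$.

## 4 Conclusion

Among efficient margin-based tests, the max test is uniformly valid under the weakest possible restriction on the variance shares, when validity is required for all designs. With one more standard error in the maximum, it also attains the best worst-case size, up to a polynomial factor in the critical value. Going further requires either a loss of power in additive models or information in the residual matrix beyond its norm.

We have not determined the exact values of $\beta(1.96)$ and $R(0.05)$. The analogous questions for joint hypotheses are also left open.

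## Appendix A: Proofs

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. The letter $K$ denotes absolute constants, which may change from line to line.

### A.1 Limit distributions and Gaussian inequalities

Let $a_1,a_2\in\ell^2$, let $M$ be a square-summable matrix and let $\sigma\ge0$. Let $\xi_1,\xi_2$ be sequences and $Z$ a scalar, all made of independent standard normal variables. Define
$$
\begin{aligned}
L&=a_1'\xi_1+a_2'\xi_2+\xi_1'M\xi_2+\sigma Z, & V_1&=\sigma^2+\|a_1+M\xi_2\|^2,\\
V_{12}&=\sigma^2+\|M\|^2, & V_2&=\sigma^2+\|a_2+M'\xi_1\|^2 .
\end{aligned} \tag{9}
$$
Put $V_u:=V_1+V_2-V_{12}$, $\mathsf s:=\max(V_1,V_2,V_u)^{1/2}$ and $\mathsf s^+:=\max(\mathsf s,V_{12}^{1/2})$. We call the parameter $(a_1,a_2,M,\sigma)$ *normalized* if
$$
V(L)=\|a_1\|^2+\|a_2\|^2+\|M\|^2+\sigma^2=1 .
$$
In that case $\mathsf s>0$ almost surely. Indeed, $V_1>0$ almost surely if $M\neq0$, and $V_u=1$ if $M=0$.

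**Lemma 4.** *Fix a design.*

1. *Every subsequence of a sequence in $\mathcal P_{m,H}(\Delta)$ has a further subsequence along which*
$$
\Big(\frac{\overline Y}{V(\overline Y)^{1/2}},\frac{(\widehat V_1,\widehat V_2,\widehat V_{12})}{V(\overline Y)}\Big)\xrightarrow{d}(L,V_1,V_2,V_{12}),\qquad
\frac{(C_2\Omega_1,C_1\Omega_2,\Omega_3)}{NV(\overline Y)}\to(\|a_1\|^2,\|a_2\|^2,\|M\|^2),
$$
*for some normalized parameter.*
2. *If $0<c'<c$, then $\mathrm{Size}(\phi_c^{\max})\le\sup P(|L|>c'\mathsf s)$ and $\mathrm{Size}(\phi_c^{+})\le\sup P(|L|>c'\mathsf s^+)$. The suprema are over normalized parameters with finitely many nonzero entries.*

*Proof.* Let $\nu^n=(\nu^n_{k_1,k_2,k_3})$ be the coefficients, in the tensor cosine basis of $L_2([0,1]^3)$, of
$$
\{NV(\overline Y)\}^{-1/2}\big\{(C_2\Omega_1)^{1/2}\tau_1+(C_1\Omega_2)^{1/2}\tau_2+f_3+f_4\big\}.
$$
Lemma 4 of DDG states that if $\nu^n\to\nu$ in $\ell^2$, then the convergence in distribution above holds with
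$$
a_1=(\nu_{k,0,0})_{k\ge1},\quad a_2=(\nu_{0,k,0})_{k\ge1},\quad M=(\nu_{k,l,0})_{k,l\ge1},\quad \sigma^2=\sum_{k_3>0}\nu_{k_1,k_2,k_3}^2 .
$$
By (1), the weights on $\tau_1$, $\tau_2$ and $f_3+f_4$ are at most $1$, $1$ and $m^{-1/2}$. Also, $\tau_1,\tau_2\in H$, and $f_3+f_4$ is a fixed orthogonal projection of $\tau\in H$. So $(\nu^n)$ is relatively compact, which gives the first point.

For the second point, take a subsequence along which the limit superior is attained and apply the first point. The limiting rejection probability is at most $P(|L|\ge c\,\mathsf s)\le P(|L|>c'\mathsf s)$. Now truncate $(a_1,a_2,M)$ to its first $k$ coordinates. The truncated ratio $|L|/\mathsf s$ converges in probability to the original one as $k\to\infty$, and renormalizing does not change it. The portmanteau theorem gives the claim. The same argument applies to $\mathsf s^+$. $\Box$

We also use four known facts about a standard normal vector $x\in\mathbb R^d$. The constants do not depend on $d$.

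- **(F1)** If $D$ is closed and $P(x\in D)\ge1/2$, then $P(\mathrm{dist}(x,D)>u)\le\Phi(-u)$ for $u>0$ (Borell, 1975).
- **(F2)** If $F$ is a polynomial in $x$ of degree at most two, then $E[F^{12}]^{1/12}\le K\,E[F^2]^{1/2}$ (Janson, 1997, Chapter 5).
- **(F3)** If moreover $F\ge0$ and $E[F]>0$, then $P(F\le t)\le K(t/E[F])^{1/2}$ for $t>0$ (Carbery and Wright, 2001, Theorem 8).
- **(F4)** Let $F=g'x+x'\Lambda x/2$ have variance one, with $\Lambda$ symmetric and of trace zero. Then $\sup_t|P(F\le t)-\Phi(t)|\le V(\Gamma)^{1/2}$, where $\Gamma:=(g+\Lambda x)'(g+\Lambda x/2)$. This is Theorem 3.1 of Nourdin and Peccati (2009), applied to $F$.

### A.2 Proofs of the lemmas of Section 2

#### A.2.1 Lemma 1

Fix $v$, and let $Z:=\overline Y/V(\overline Y)^{1/2}$ and $\phi^*:=1\{|Z|>c\}$. In (3), the vector of ones is an eigenvector of the covariance matrix of the data. The likelihood ratios of $\theta_0=\pm V(\overline Y)^{1/2}$ against $\theta_0=0$ are therefore $e^{\pm Z-1/2}$. Their average is $l(Z):=e^{-1/2}\cosh Z$. Under $G_{n,v}$,
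$$
E\big[|\phi^*-\phi_n|\,|l(Z)-l(c)|\big]=E[(\phi^*-\phi_n)\,l(Z)]+l(c)\,E[\phi_n-\phi^*].
$$
By Definition 2, both terms on the right have a nonpositive limit superior. Since $Z\sim\mathcal N(0,1)$ for all $n$, and $l(Z)\ne l(c)$ almost surely, we obtain $E|\phi^*-\phi_n|\to0$. This implies (4). $\Box$

#### A.2.2 Lemma 2

Define
$$
\widehat V_3:=\frac1{N^2}\sum_{i,j}(Y_{ij}-\overline Y_{i\cdot}-\overline Y_{\cdot j}+\overline Y)^2=\widehat V_{12}-\frac{\widehat V_1}{C_2}-\frac{\widehat V_2}{C_1},
$$
and let $T_n:=(N^{1/2}\overline Y,N\widehat V_1,N\widehat V_2,N\widehat V_3)$, computed from the data at hand. Consider the open set
$$
\mathcal R:=\{(t_0,t_1,t_2,t_3)\in\mathbb R\times\mathcal K:\ t_0^2>c^2(t_1+t_2-t_3)\}.
$$

**Step 1: reduction to $T_n$.** Let $O_1$ and $O_2$ be orthogonal matrices that fix the vector of ones. The map $Y\mapsto O_1YO_2'$ preserves the distribution of the data matrix under (3), and under (5) multiplied by $\kappa$. It leaves $T_n$ and $\widehat V_{12}$ unchanged, and it rotates the centered vectors of row and column means.

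These rotations act transitively on centered vectors of a given norm. Averaging $\phi_n$ over $(O_1,O_2)$ with respect to Haar measure thus gives a function $\bar\phi_n(T_n)$. We have $E[\phi_n\mid T_n]=\bar\phi_n(T_n)$ in all these models, with the same function $\bar\phi_n$. Put $g_n:=(1-\bar\phi_n)1_{\mathcal R}$.

**Step 2: $\int_Dg_n(t)\,dt\to0$ for every compact $D\subset\mathcal R$.** Under $G_{n,v}$,
$$
T_n=\big((v_1+v_2-v_3)^{1/2}Z,\ v_1\chi_{1n},\ v_2\chi_{2n},\ v_3\chi_{3n}\big),
$$
where $Z,\chi_{1n},\chi_{2n},\chi_{3n}$ are independent and $Z\sim\mathcal N(0,1)$. The variables $C_1\chi_{1n}$, $C_2\chi_{2n}$ and $N\chi_{3n}$ are chi-squared with $C_1-1$, $C_2-1$ and $(C_1-1)(C_2-1)$ degrees of freedom. Hence each $\chi_{kn}$ tends to one in probability, and $P(T_n\in\mathcal R,\,|Z|\le c)\to0$. Together with (4), this gives $E_{G_{n,v}}[g_n(T_n)]\to0$ for every $v\in\mathcal K$.

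Now draw $v$ from a continuous positive density on $\mathcal K$, and let $\pi_n$ be the resulting density of $T_n$. By dominated convergence, $\int g_n\pi_n\to0$.

The vector $((v_1+v_2-v_3)^{1/2}Z,v)$ has a density $\pi_\infty$ that is continuous and positive on $\mathbb R\times\mathcal K$. We obtain $T_n$ from this vector by multiplying its coordinates by independent factors tending to one. Since dilations act continuously on $L_1(\mathbb R^4)$, we have $\pi_n\to\pi_\infty$ in $L_1$. Thus $\int g_n\pi_\infty\to0$. The claim follows because $\inf_D\pi_\infty>0$.

**Step 3: the distribution of $T_n$ under (5).** Let $Z_1:=C_1^{1/2}\overline A$ and $Z_2:=C_2^{1/2}\overline B$. Define $\eta_n\ge0$ and a standard normal $Z_3$ by
$$
\eta_nZ_3:=h_{1n}bC_1^{1/2}\overline{A'}+h_{2n}bC_2^{1/2}\overline{B'}+\sigma_nN^{1/2}\overline\varepsilon .
$$
Then $\eta_n\to\eta>0$. Let $\mathcal F_n$ be the $\sigma$-field generated by the deviations of $A,A',B,B',\varepsilon$ from their respective overall means. It is independent of $(\kappa,Z_1,Z_2,Z_3)$. A direct computation gives $T_n=\Psi_n(\kappa,Z_1,Z_2,Z_3)$, where
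$$
\Psi_n(\kappa,z_1,z_2,z_3):=\Big(\kappa\{s(h_{1n}z_1+h_{2n}z_2)+\rho_nz_1z_2+\eta_nz_3\},\ \kappa^2q_{1n}(z_2),\ \kappa^2q_{2n}(z_1),\ \kappa^2e_n\Big).
$$
In this expression,
$$
\begin{aligned}
q_{1n}(t)&:=\frac1{C_1}\sum_i\Big\{(h_{1n}s+\rho_nt)(A_i-\overline A)+h_{1n}b(A_i'-\overline{A'})+\sigma_nC_2^{1/2}(\overline\varepsilon_{i\cdot}-\overline\varepsilon)\Big\}^2,\\
e_n&:=\frac1N\sum_{i,j}\Big\{\rho_n(A_i-\overline A)(B_j-\overline B)+\sigma_n(\varepsilon_{ij}-\overline\varepsilon_{i\cdot}-\overline\varepsilon_{\cdot j}+\overline\varepsilon)\Big\}^2,
\end{aligned}
$$
and $q_{2n}$ is defined symmetrically. The variable $e_n$ and the coefficients of the quadratic polynomials $q_{kn}$ are $\mathcal F_n$-measurable. They converge in probability to $\rho^2+\sigma^2$ and to the coefficients of $q(t):=\sigma^2+b^2+(s+\rho t)^2$. Hence
$$
T_n\xrightarrow{d}(\kappa L,\kappa^2V_1,\kappa^2V_2,\kappa^2V_{12}). \tag{10}
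$$
The same computation with $\kappa=1$ proves (6), including when $b=0$.

**Step 4: conclusion.** With probability tending to one, $e_n>0$ and both $q_{kn}$ have degree two. On this event, $\Psi_n$ is at most four-to-one on $[1,2]\times\mathbb R^3$. The absolute value of its Jacobian determinant is
$$
2\kappa^6\,\eta_n\,e_n\,|q_{1n}'(z_2)\,q_{2n}'(z_1)| .
$$
Fix $\delta>0$. Choose a compact set $J\subset[1,2]\times\mathbb R^3$ on which $q'(z_1)q'(z_2)\ne0$, and which contains $(\kappa,Z_1,Z_2,Z_3)$ with probability at least $1-\delta$. There is a constant $j>0$ such that, with probability tending to one, the Jacobian is at least $j$ on $J$.

The density of $(\kappa,Z_1,Z_2,Z_3)$ is bounded by one. Conditioning on $\mathcal F_n$ and changing variables, we get, for every compact $D\subset\mathcal R$,
$$
E[g_n(T_n)1\{T_n\in D\}]\le\delta+o(1)+\frac4j\int_Dg_n(t)\,dt .
$$
By Step 2, and since $\delta$ is arbitrary, the left-hand side tends to zero. Therefore
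$$
E[\phi_n]\ \ge\ E[\bar\phi_n(T_n)1\{T_n\in D\}]=P(T_n\in D)-o(1).
$$
Apply (10) and the portmanteau theorem to the interior of $D$, and let these interiors increase to $\mathcal R$. Whether the limit in (10) belongs to $\mathcal R$ does not depend on $\kappa$. We obtain $\liminf_nE[\phi_n]\ge p_c(\lambda)$. $\Box$

#### A.2.3 Lemma 3

Since $b=\rho$, we have $\min(V_1,V_2)>V_{12}$ almost surely. Let $\epsilon:=1/(\sqrt2s)$, $x:=(Z_1+Z_2)/\sqrt2$ and $y:=(Z_1-Z_2)/\sqrt2$. By (6),
$$
\epsilon L=x+\epsilon\{\rho(x^2-y^2)/2+\eta Z_3\},\qquad \epsilon^2V_u=(1+\epsilon\rho x)^2+\epsilon^2Q,
$$
where $Q:=\rho^2y^2+\rho^2+\sigma^2$. Put $W:=\rho(c^2+y^2)/2-\eta Z_3$. The pair $(W,Q)$ is independent of $x$, and
$$
E[Q]=\eta^2,\qquad E[W^2]=\eta^2+\rho^2(c^4+2c^2+3)/4 .
$$

Let $l:=\log(1/\epsilon)$. The box $\max(|x|,|y|,|Z_3|)\le l$ has probability $1-o(\epsilon^2)$. Uniformly on this box, for $u=\pm c$,
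$$
\epsilon(L-uV_u^{1/2})=(x-u)+\epsilon\rho(x-u)^2/2-\epsilon W-\epsilon^2uQ/2+O(\epsilon^3l^3).
$$
The derivative of the left-hand side with respect to $x$ is $1+O(\epsilon l)$. For small $\epsilon$, this function is thus increasing on $[-l,l]$, with a unique zero
$$
x_u=u+\epsilon W+\epsilon^2uQ/2+O(\epsilon^3l^4).
$$
On the box, $L^2>c^2V_u$ holds if and only if $x>x_c$ or $x<x_{-c}$. By Taylor's formula, in which the terms of order $\epsilon$ cancel,
$$
\Phi(-x_c)+\Phi(x_{-c})=2\Phi(-c)+\epsilon^2c\,\Phi'(c)(W^2-Q)+O(\epsilon^3l^6).
$$
Integrating over $(y,Z_3)\in[-l,l]^2$ gives
$$
p_c(s,\rho,\rho,\sigma)=2\Phi(-c)+\epsilon^2c\,\Phi'(c)\,E[W^2-Q]+o(\epsilon^2),
$$
which is the stated expansion. $\Box$

### A.3 Proofs of the main results

Each uniform variable can be mapped to a pair of independent standard normal variables, so (5) satisfies Assumption 1. For $\kappa\in[1,2]$, the functions $\tau,\tau_1,\tau_2$ associated with $(\kappa Y_{ij})$ lie in a bounded subset of a fixed six-dimensional space. For large $n$, the variance of $\kappa Y_{11}$ is at least $\rho^2/2$. All these distributions therefore belong to a single class $\mathcal P_{m,H}(\Delta)$, and their variance shares do not depend on $\kappa$.

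A supremum over $\kappa$ is at least the average. Lemma 2 thus gives, for every design and every margin-based test $\phi$ satisfying (4),
$$
\mathrm{Size}(\phi)\ge p_c(\lambda). \tag{11}
$$
This holds first for $b>0$. It extends to $b=0$ by Fatou's lemma, because $p_c$ is defined by strict inequalities between quantities that are continuous in $b$.

#### A.3.1 Theorem 1

**First point.** Take a sequence in $\mathcal P_{m,H}(S)$ and a subsequence as in Lemma 4. It suffices to show that $P(|L|\ge z\,\mathsf s)\le\alpha$.

Suppose that $a_1$, $a_2$ and $M$ are all nonzero. Then $\omega_1\omega_2>0$ for large $n$. The ratios $C_2\omega_1/\omega_3$ and $C_1\omega_2/\omega_3$ converge to finite limits, so $\omega_1+\omega_2\to0$. By (1), $\liminf\omega_3\ge\|M\|^2>0$. This contradicts Condition C.

Hence one of $a_1,a_2,M$ vanishes, and we conclude as DDG do. If $M=0$, then $L\sim\mathcal N(0,1)$ and $\mathsf s=1$. If $M\ne0$ and $a_2=0$, then $L\mid\xi_2\sim\mathcal N(0,V_1)$ and $\mathsf s^2\ge V_1>0$ almost surely. The case $a_1=0$ is symmetric.

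**Second point.** If Condition C fails, there is a sequence $(\omega^n)$ in $S$ with $\omega^n_1\omega^n_2>0$ that converges to $(0,0,\rho^2,\sigma^2)$, where $\rho>0$. By Lemma 3, we can fix $s$ such that $\delta:=p_z(s,\rho,\rho,\sigma)-\alpha>0$. Set
$$
C_2:=\lceil(s^2+\rho^2)/\omega_1^n\rceil,\qquad C_1:=\lceil(s^2+\rho^2)/\omega_2^n\rceil,
$$
and pass to a subsequence along which both are increasing. In (5), take $b=\rho$ and
$$
h_{1n}^2=\frac{C_2\omega_1^n}{s^2+\rho^2},\qquad h_{2n}^2=\frac{C_1\omega_2^n}{s^2+\rho^2},\qquad\rho_n^2=\omega^n_3,\qquad\sigma_n^2=\omega_4^n .
$$
Then $h_{1n},h_{2n}\to1$, and the variance shares of $(\kappa Y_{ij})$ are exactly $\omega^n\in S$. By Lemmas 1 and 2, every $z$-efficient margin-based test satisfies $\mathrm{Size}_S(\phi)\ge\alpha+\delta$. $\Box$

#### A.3.2 Theorem 2

By Lemma 1 and (11), $\beta(c)\ge p_c(\lambda)$ for all $\lambda$.

**Step 1: the first point.** The strict inequality follows from Lemma 3. For (7), take $\lambda=(k/\sqrt2,1,1,0)$, and let $x:=k+(Z_1+Z_2)/\sqrt2$ and $y:=(Z_1-Z_2)/\sqrt2$. Then $\min(V_1,V_2)>V_{12}$ almost surely, and
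$$
L=(x^2-y^2-k^2)/2+\sqrt2Z_3,\qquad V_u=x^2+y^2+1 .
$$
Since $cV_u^{1/2}\le(V_u+c^2)/2$,
$$
p_c(\lambda)\ge P\big(-L>(V_u+c^2)/2\big)=P\big(x^2<(k^2-1-c^2)/2-\sqrt2Z_3\big).
$$

**Step 2: the lower bound in (8).** Let $c\ge1$, $s:=\sqrt{c+6}$ and $\lambda:=(s,0,1,0)$. With $X_k:=s+Z_k$, we have
$$
L=X_1X_2-s^2,\qquad (V_1,V_2,V_{12})=(X_2^2,X_1^2,1).
$$
Suppose that $X_1$ and $X_2$ both lie in $(1,1+1/c)$. Then $\min(V_1,V_2)>V_{12}$ and $V_u\le(1+2/c)^2$. Moreover, $|L|>s^2-4=c+2\ge cV_u^{1/2}$. The density of $X_k$ on this interval is at least $\Phi'(s-1)$. Therefore
$$
p_c(\sqrt{c+6},0,1,0)\ \ge\ \frac{e^{-(\sqrt{c+6}-1)^2}}{2\pi c^2}. \tag{12}
$$

**Step 3: a bound on the median.** Take a finitely supported normalized parameter in (9), and let $\rho:=\|M\|_{\rm op}$. Write $L=g'x+x'\Lambda x/2$, with $x=(\xi_1,\xi_2,Z)$ and $g=(a_1,a_2,\sigma)$. The only nonzero blocks of $\Lambda$ are $M$ and $M'$, off the diagonal. Thus
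$$
\mathrm{tr}\,\Lambda=0,\qquad\|\Lambda\|_{\rm op}=\rho,\qquad\|g\|^2+\mathrm{tr}(\Lambda^2)/2=1 .
$$
The variable $\Gamma$ in (F4) equals $\|g\|^2+\frac32g'\Lambda x+\frac12\|\Lambda x\|^2$. Hence
$$
V(\Gamma)=\tfrac94\|\Lambda g\|^2+\tfrac12\mathrm{tr}(\Lambda^4)\le\tfrac94\rho^2 .
$$
Let $\mu$ be a median of $L$. By (F4), $\Phi(|\mu|)-1/2\le3\rho/2$. We also have $|\mu|\le1$, because a median lies within one standard deviation of the mean. By concavity, $\Phi(t)-1/2\ge t/3$ on $[0,1]$. It follows that $|\mu|\le9\rho/2$.

**Step 4: the upper bound in (8).** We have $\rho\le V_{12}^{1/2}\le\mathsf s^+$ and $\|\nabla L(x)\|^2=V_1+V_2-\sigma^2\le2(\mathsf s^+)^2$. So, for $\|h\|\le u$,
$$
|L(x+h)-L(x)|\le u\|\nabla L(x)\|+\rho u^2/2\le(\sqrt2u+u^2/2)\,\mathsf s^+,
$$
where $\mathsf s^+$ is evaluated at $x$. By (F1), with probability at least $1-2\Phi(-u)$, the point $x$ is within distance $u$ of both $\{L\le\mu\}$ and $\{L\ge\mu\}$. On this event, Step 3 gives
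$$
|L|\le(9/2+\sqrt2u+u^2/2)\,\mathsf s^+ .
$$
By the second point of Lemma 4,
$$
\mathrm{Size}(\phi^+_c)\le2\Phi(-u)\qquad\text{for }c=5+\sqrt2u+u^2/2,\quad u>0. \tag{13}
$$
Solving for $u$ gives $u=\sqrt{2c-8}-\sqrt2$. Finally, $\beta(c)\le\mathrm{Size}(\phi_c^+)$ because $\phi_c^+$ is margin-based and $c$-efficient. The last statement of the theorem follows by taking logarithms in (8). $\Box$

#### A.3.3 Theorem 3

Consider a valid interval, take $r$ larger than its inflation factor, and let $c:=rz$. The test $1\{|\overline Y|>\ell_n\}$ satisfies (4). By (11),
$$
p_c(\lambda)\le\alpha\quad\text{for all }\lambda. \tag{14}
$$
By Lemma 3, $p_z(\lambda_0)>\alpha$ for some $\lambda_0$. The function $t\mapsto p_t(\lambda_0)$ is nonincreasing and right-continuous, so $p_{c_0}(\lambda_0)>\alpha$ for some $c_0>z$. Then (14) forces $c>c_0$. Hence $R(\alpha)\ge c_0/z>1$.

Now let $\alpha$ be small, so that $c>z\ge1$. By (12), (14) and $\alpha\le e^{-z^2/2}$,
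$$
(\sqrt{c+6}-1)^2\ge z^2/2-\log(2\pi c^2).
$$
If $c\le z^2$, this yields $\sqrt{c+6}\ge1+z/\sqrt2-O(z^{-1}\log z)$, and therefore
$$
c\ge z^2/2+\sqrt2z-O(\log z).
$$
For large $z$, the last inequality also holds trivially if $c>z^2$. This proves the lower bound on $R(\alpha)$.

For the upper bound, (13) with $u=z$ shows that the stated interval is valid. Under $G_{n,v}$, $\mathrm{se}^+/V(\overline Y)^{1/2}$ tends to one in probability. The inflation factor of this interval is thus $z/2+\sqrt2+5/z$. $\Box$

#### A.3.4 Theorem 4

**Step 1: lower bound.** Take (5) with $\lambda=(\sqrt2,0,1,0)$, and let $X_k:=\sqrt2+Z_k$, so that $L=X_1X_2-2$. For large $c$, put $h:=2/c-4/c^3\in(0,1)$. If $\max(|X_1|,|X_2|)<h$, then $\mathsf s=\max(|X_1|,|X_2|)$ and
$$
|L|>2-h^2\ge ch>c\,\mathsf s .
$$
By (6) and the portmanteau theorem,
$$
\mathrm{Size}(\phi_c^{\max})\ge P(|X_1|<h)^2\sim\frac{16}{c^2}\cdot\frac{e^{-2}}{2\pi}=\frac8{\pi e^2c^2}.
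$$

For the upper bound, we use the second point of Lemma 4 with $c'=c-1$. It then suffices to show that
$$
c^2P(|L|>c\,\mathsf s)\le8/(\pi e^2)+o(1),
$$
uniformly over finitely supported normalized parameters. All the estimates below are uniform in this sense. After rotating $\xi_1$ and $\xi_2$, we may assume that $M$ is diagonal, with first entry $\rho=\|M\|_{\rm op}$.

**Step 2: the lower tail of $V_1+V_2$.** Consider any such parameter, normalized or not, with $\|M\|_{\rm op}\le\bar\rho$ for some $\bar\rho>0$. The variable $F:=V_1+V_2$ satisfies $E[F]\ge V(L)$. It has the form $2\sigma^2+\sum_i(g_i+m_ix_i)^2$, with independent standard normal $x_i$ and $|m_i|\le\bar\rho$. For $t>0$, using $\log(1+w)\ge w/(1+w)$,
$$
E\,e^{-t(g_i+m_ix_i)^2}=(1+2tm_i^2)^{-1/2}\exp\Big\{-\frac{tg_i^2}{1+2tm_i^2}\Big\}\le\exp\Big\{-\frac{t(g_i^2+m_i^2)}{1+2t\bar\rho^2}\Big\}.
$$
Taking $t=\bar\rho^{-2}$ and applying Markov's inequality, we get, for all $w\ge0$,
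$$
P(F\le w)\le\exp\big\{(w-V(L)/3)/\bar\rho^2\big\}. \tag{15}
$$

**Step 3: the case $\rho\le c^{-1/4}$.** Since $\mathsf s^2\ge F/2$, (15) and (F2) give
$$
P(|L|>c\,\mathsf s)\le P(F\le1/6)+P(|L|>c/\sqrt{12})\le e^{-\sqrt c/6}+Kc^{-12}=o(c^{-2}).
$$

**Step 4: the case $\rho>c^{-1/4}$.** Let $\mu_1$ and $\mu_2$ be the first coordinates of $a_2/\rho$ and $a_1/\rho$, respectively. Let $X_k$ be $\mu_k$ plus the first coordinate of $\xi_k$. Then
$$
L/\rho=X_1X_2+W,\qquad V_1/\rho^2=X_2^2+V_1^\circ,\qquad V_2/\rho^2=X_1^2+V_2^\circ,
$$
with $W:=L^\circ-\mu_1\mu_2$. The vector $(L^\circ,V_1^\circ,V_2^\circ)$ is independent of $(X_1,X_2)$. It has the form (9), with a matrix of operator norm at most one.

Put $r^2:=\mu_1^2+\mu_2^2$, $d^2:=V(L^\circ)$ and $F^\circ:=V_1^\circ+V_2^\circ$. The normalization reads
$$
1+r^2+d^2=\rho^{-2}<\sqrt c .
$$
By (F2) and Gaussian tail bounds, outside an event of probability $O(c^{-3})$ we have $|X_1|\le\sqrt c$ and $|L^\circ|\le\sqrt c/2$. The latter inequality implies $|W|\le\sqrt c$.

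Suppose that these inequalities hold and that $|L|>c\,\mathsf s$. Since $\mathsf s/\rho\ge\max(|X_1|,|X_2|)$, we have $c\,\mathsf s/\rho\le|W|+\sqrt c\,\mathsf s/\rho$. With $\bar c:=c-\sqrt c$, it follows for large $c$ that
$$
\max(|X_1|,|X_2|)\le\frac{\mathsf s}{\rho}\le\frac{|W|}{\bar c}\le\frac{\sqrt c}{\bar c},\qquad F^\circ\le\frac{2\mathsf s^2}{\rho^2}\le\frac3c .
$$
On the square $[-\sqrt c/\bar c,\sqrt c/\bar c]^2$, the density of $(X_1,X_2)$ is at most
$$
\frac1{2\pi}\exp\Big\{-\frac{r^2}2+\frac{r\sqrt{2c}}{\bar c}\Big\}=\frac{1+o(1)}{2\pi}\,e^{-r^2/2},
$$
because $r\le c^{1/4}$. Let $\mathcal E:=\{F^\circ\le3/c\}$. Conditioning on $(L^\circ,F^\circ)$, we obtain
$$
c^2P(|L|>c\,\mathsf s)\le(1+o(1))\,\frac2\pi\,e^{-r^2/2}E[W^2\,1_{\mathcal E}]+o(1). \tag{16}
$$
By the Minkowski and Cauchy–Schwarz inequalities and (F2),
$$
e^{-r^2/4}E[W^2\,1_{\mathcal E}]^{1/2}\le\frac{r^2}2e^{-r^2/4}+Kd\,P(\mathcal E)^{1/4}\le\frac2e+Kd\,P(\mathcal E)^{1/4}.
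$$

It remains to show that the last term vanishes uniformly in $d$. We may assume $d>0$. Since $E[F^\circ]\ge d^2$, (F3) gives $P(\mathcal E)\le K(cd^2)^{-1/2}$. Inequality (15) with $\bar\rho=1$ gives $P(\mathcal E)\le Ke^{-d^2/3}$. Taking the geometric mean of these two bounds,
$$
d\,P(\mathcal E)^{1/4}\le Kc^{-1/16}d^{7/8}e^{-d^2/24}\le Kc^{-1/16}.
$$
The right-hand side of (16) is therefore at most $(2/\pi)(2/e)^2+o(1)=8/(\pi e^2)+o(1)$. $\Box$
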